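# Near-Optimal Cost per Sample for Large Strongly Log-Concave Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many component gradients are needed to draw $M$ independent samples from a density proportional to $e^{-f}$ on $\mathbb R^d$. Here $f$ is an $m$-strongly convex average of $N$ functions, each $L$-smooth, and its minimizer lies within $\sqrt{d/m}$ of a known point. For $\kappa=L/m$ and root-mean-square error $\varepsilon\sqrt{d/m}$, put

$$n_\varepsilon=\min\{\kappa^2/\varepsilon^2,\ \kappa^2+\kappa\sqrt d\}.$$

We give a method that, after a setup cost of $N+\kappa^2d$, produces samples accurate in total variation for $\kappa^2+\kappa\sqrt d$ queries each, up to subpolynomial factors. We also prove that every randomized algorithm needs $\min\{N,n_\varepsilon\}$ queries per sample, up to logarithms, even if queries return derivatives of all orders. The lower bound assumes that $\kappa\ge4$ and that $d$ and $1/\varepsilon$ exceed a fixed power of $\log(\kappa dNM)$. Under these conditions, the total complexity is $N+Mn_\varepsilon$ up to subpolynomial factors when $N\ge\kappa^2d$, and also when $N\ge n_\varepsilon$ and $M\ge d$. We count oracle queries, not arithmetic operations.

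## 1 Introduction

Bayesian computation usually requires many draws from one posterior, whose potential has a term for each observation. Subsampling methods aim to read the full data set a few times and then obtain each draw from a small part of it.

Hu, Huang and Huang [1] showed that pathwise approximation of underdamped Langevin diffusion, to error $\epsilon$ at fixed time and condition number, takes $\Theta(N+d^{1/3}N^{2/3}\epsilon^{-2/3})$ component gradients. They point out that this does not establish optimality for sampling, since a sampler need not follow a diffusion path.

The distinction has turned out to be large. One well-conditioned sample can be drawn with $d^{o(1)}$ full gradients [5, 6], so its cost is close to that of reading the data once. This leaves open the cost that subsampling is meant to reduce:

> *How many component gradients does each further sample require?*

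**Table 1:** Cost per sample, excluding shared setup and logarithmic or subpolynomial factors. Single-sample methods are run repeatedly. The lower bound requires the conditions of Theorem 2.

| Method | Accuracy | Component gradients |
|---|---|---|
| Variance-reduced ALUM [1] | $\varepsilon\sqrt{d/m}$ in $W_2$ | $\kappa^2+\kappa^{4/3}N^{2/3}\varepsilon^{-2/3}$ |
| Langevin with a control variate ([7], Proposition 1) | $\varepsilon\sqrt{d/m}$ in $W_2$ | $\kappa^2/\varepsilon^2$ |
| Full-gradient proximal sampler [6] | TV | $\kappa N$ |
| Variance-reduced proximal sampler [4] | TV | $N+\kappa\sqrt{Nd}+\kappa N^{2/3}d^{1/3}$ |
| Proximal sampler with a fixed control variate (cf. [4]) | TV | $\kappa^2d$ |
| **Theorem 1** | TV | $\kappa^2+\kappa\sqrt d$ |
| **Lower bound, Theorem 2** | either ($\varepsilon=0$ for TV) | $\min\{N,n_\varepsilon\}$ |

Our contributions, under the assumptions of Section 3, are the following.

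1. We construct a high-accuracy sampler whose cost per sample has no polynomial dependence on $N$. It learns linear relations among the component gradients and uses them to turn subsampling error into the Gaussian noise that the chain needs.

2. We prove a lower bound for sampling itself. It covers adaptive algorithms that share queries among all their outputs. Already at $\kappa=4$, with convex components and $N\ge\sqrt d$, it gives $\widetilde\Omega(\sqrt d)$ queries per sample in total variation, for $N$ and $M$ polynomial in $d$.

3. In the regimes stated in the abstract, the bounds match jointly in $N,M,d,\varepsilon$ and $\kappa$, up to subpolynomial factors. Stochastic gradient Langevin dynamics with a control variate is thus nearly optimal until its cost reaches $\kappa^2+\kappa\sqrt d$. Beyond that point, further accuracy is almost free.

## 2 Related work

**Upper bounds.** Lee, Shen and Tian [3] introduced the proximal sampling framework and obtained high-accuracy guarantees for finite sums. Chen, Chewi, Daskalakis and Rakhlin [4] improved them by first-order rejection sampling, which we use for our local step. Control variates can make the cost per effective sample independent of $N$ [7, 8]. Our concern is the best dependence on the remaining parameters.

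**Lower bounds.** The results of [1, 2] concern approximation of a given Brownian-driven path. Johndrow, Pillai and Smith [9] bound the efficiency of subsampling chains under conditions on their control variates. Zhang, Cooper and De Sa [10] treat a class of exact minibatch Metropolis–Hastings methods. For arbitrary algorithms with exact full gradients and constant $\kappa$, the known lower bound is logarithmic in $d$ [5, 11].

**Techniques.** We borrow Poisson auxiliary variables from Zhang and De Sa [12], and dyadic noise aggregation from differential privacy [14]. Gradient inner products under a pilot distribution appear in Hilbert coresets [13]. Absorbing estimation error into Gaussian noise is also central to [5, 6]. Our matrix inequality uses trace potentials along a martingale, as in stochastic localization [15]; see [16] for other nonlinear matrix concentration results. The lower bound uses planting [17].

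## 3 Preliminary

Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. The target is $\pi\propto e^{-f}$.

**Assumption 1** (Finite sum). $f=\frac1N\sum_{i=1}^NF_i$. A query $(i,x)$ returns $\nabla F_i(x)$.

**Assumption 2** (Smoothness). Each $F_i$ is $C^2$ and $\|\nabla^2F_i\|\le L$. The components need not be convex.

**Assumption 3** (Strong convexity). $\nabla^2f\succeq mI$, and the minimizer satisfies $|x^*|\le\sqrt{d/m}$.

For $\varepsilon\ge0$, call outputs $Y_1,\dots,Y_M$ **$\varepsilon$-accurate** if they can be coupled with independent $X_1,\dots,X_M\sim\pi$ so that

$$\mathbb P\Big(\frac1M\sum_{k=1}^M|Y_k-X_k|^2\le\frac{\varepsilon^2d}{m}\Big)\ge\frac12.$$

For $\varepsilon=0$, this means total variation distance at most $1/2$ from $\pi^{\otimes M}$. Independent outputs with $W_2$ error at most $\varepsilon\sqrt{d/(2m)}$ are $\varepsilon$-accurate by Markov's inequality.

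Given a tolerance $\delta\in(0,1/2]$, let

$$\ell=\log(8\kappa dNM/\delta),\qquad \Lambda=\exp\big(C\sqrt{\ell\log\ell}\big).$$

Statements without $\delta$ use $\delta=1/2$. By rescaling, we take $m=1$ and $L=\kappa$ in the upper bounds.

## 4 A proximal sampler with learned control variates

### 4.1 The chain

The proximal sampler [3] forms $y=X_j+\sqrt\eta Z_j$, with $Z_j$ standard Gaussian, and draws $X_{j+1}$ from the density proportional to $\exp(-f(x)-|x-y|^2/2\eta)$. Let $D(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. Completing the square gives the equivalent update

$$U_j=X_j-\eta\nabla f(X_j)+\sqrt\eta Z_j,\tag{1}$$

$$X_{j+1}\sim\exp\big(-D(x,X_j)-|x-U_j|^2/2\eta\big)\quad\text{(normalized)}.\tag{2}$$

Step (2) involves only gradient differences at nearby points, and is cheap for small $\eta$. Step (1) needs the full gradient, but only after Gaussian noise has been added.

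### 4.2 Drawing a Gaussian around an unknown average

Suppose that vectors $r_1,\dots,r_N$ satisfy $|r_i|\le B$ and $\frac1N\sum r_ir_i^\top\preceq BI$. Lemma 3 draws from $\mathcal N(\bar r,I)$, where a bar denotes the average, by reading about $B$ of them. A bound on the lengths alone would give a cost of about $B^2$.

Gradient differences need not satisfy the matrix condition. We therefore regress them on a small random subset, using pilot runs to fit the coefficients. The subset and coefficients form a *design*. Lemmas 4 and 5 show that the residuals satisfy both conditions at fresh points of the chain.

### 4.3 Sharing estimates across time

An epoch has $T=2^H$ steps. For $1\le k<T$, let the *width* $w_k$ be the largest power of two dividing $k$, and put $X_k^-=X_{k-w_k}$. Put $w_0=T$ and $X_0^-=0$. Define

$$I_k=\{k,\dots,k+w_k-1\},\qquad c_k=\sqrt{(H+1)\eta w_k},$$

$$v_i^{(k)}=c_k\big(\nabla F_i(X_k)-\nabla F_i(X_k^-)\big).$$

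Telescoping along the binary expansion of $j$ gives

$$\nabla f(X_j)=\nabla f(0)+\sum_{k:\,j\in I_k}\bar v^{(k)}/c_k.\tag{3}$$

Intervals of equal width are disjoint. Hence $\Gamma=\eta\sum_kc_k^{-2}\mathbf 1_{I_k}\mathbf 1_{I_k}^\top$ is an average of $H+1$ orthogonal projections, and $\Gamma\preceq I_T$.

**Algorithm 1: One epoch**

**Input:** $X_0$, $\nabla f(0)$, and a design for each width.

1. Draw $(Z'_0,\dots,Z'_{T-1})\sim\mathcal N(0,(I_T-\Gamma)\otimes I_d)$.
2. For $j=0,\dots,T-1$:
   - Draw $\mu_j$ approximately from $\mathcal N(\bar v^{(j)},I)$ by Lemma 5.
   - Set $U_j=X_j-\eta\big(\nabla f(0)+\sum_{k:\,j\in I_k}\mu_k/c_k\big)+\sqrt\eta Z'_j$.
   - Draw $X_{j+1}$ approximately from (2) by Lemma 2.

**Output:** $X_T$.

The full method learns the designs as described in Appendix A.6, and then runs $M$ consecutive epochs.

## 5 Theoretical analysis

Proofs for this section are in Appendix A.

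**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that $Q_1$ queries suffice to draw one sample with total variation error $e^{-C_0\ell}$, where $C_0$ is a sufficiently large absolute constant. Then $M$ outputs whose joint law is within $\delta$ of $\pi^{\otimes M}$ in total variation can be produced with at most*

$$\Lambda\big(N+Q_1+M(\kappa^2+\kappa\sqrt d)\big)\tag{4}$$

*queries. A different choice of parameters gives the bound*

$$\ell^C\big(N+Q_1+M\kappa^2\sqrt d\big).\tag{5}$$

*One can always take $Q_1=N+\ell^C\kappa^2d$.*

At low accuracy we use the control-variate Langevin method of [7]. We include its standard analysis to fix the dependence on $\kappa$.

**Proposition 1.** *Under Assumptions 1–3, for $0<\varepsilon\le1$, one can produce $M$ $\varepsilon$-accurate outputs with $N+CM\kappa^2\varepsilon^{-2}\log(2/\varepsilon)$ queries.*

## 6 Information-based complexity

### 6.1 Setup

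**Algorithms:** An algorithm may be randomized and adaptive, with unlimited memory and computation. All its queries are counted, including preprocessing.

**Complexity:** Let $Q^*_\varepsilon$ be the least worst-case number of queries that yields $M$ $\varepsilon$-accurate outputs on every instance satisfying Assumptions 1–3.

**Local oracle:** This stronger oracle answers $(i,x)$ with the germ of $F_i$ at $x$. In particular, it returns the value and all derivatives.

### 6.2 Lower bounds

Proofs for this section are in Appendix B.

**Theorem 2.** *There is an absolute constant $C$ such that, if $\kappa\ge4$, $d\ge\ell^C$ and $0\le\varepsilon\le\ell^{-C}$, then*

$$Q^*_\varepsilon\ge\max\big\{N/10,\ \ell^{-C}M\min\{N,n_\varepsilon\}\big\}.$$

*The same bound holds with the local oracle.*

The hard instance averages independent random fields whose values in well-separated directions are almost independent. At a true sample, their sum is unusually large, while no single field is far from the common mean. An algorithm can reproduce this pattern only by querying many fields near each output.

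**Corollary 1.** *Assume the conditions of Theorem 2.*

*(a) If $N\ge\kappa^2d$, or if $N\ge n_\varepsilon$ and $M\ge d$, then*

$$\ell^{-C}(N+Mn_\varepsilon)\le Q^*_\varepsilon\le\Lambda(N+Mn_\varepsilon).$$

*(b) For fixed $\kappa$ and $\nu>0$, with no further condition on $N$ or $M$, the complexity $Q^*_\varepsilon$ is within a factor $C_{\kappa,\nu}(dNM)^\nu$ of*

$$N+M\min\{N,\varepsilon^{-2},\sqrt d\}.$$

## 7 Optimality

**Cases left open:** For large $\kappa$, we do not determine the complexity when $N<n_\varepsilon$. We also do not claim that the setup cost $\kappa^2d$ is necessary.

**Subpolynomial factors:** At fixed $\kappa$, bound (5) makes Corollary 1(a) tight up to logarithms. For general $\kappa$, the only larger loss comes from Lemma 4.

**Convex components:** At $\kappa=4$ the hard components are convex. Our lower bound's dependence on $\kappa$ uses nonconvex components, so a better dependence may be possible for convex ones.

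**Computation:** Lemma 3 samples from explicitly known densities without making queries. We have not optimized the arithmetic cost of this step.

## 8 Conclusion

In the regimes of Corollary 1(a), each sample costs $\min\{\kappa^2/\varepsilon^2,\kappa^2+\kappa\sqrt d\}$ component gradients, up to subpolynomial factors. Preprocessing removes the polynomial dependence on the number of components. At high accuracy it cannot remove the polynomial dependence on dimension.

## A Proof of the upper bounds

Set

$$u=C_0\ell,\qquad \eta=\frac{c}{(\kappa^2+\kappa\sqrt d)u^2},$$

and choose $T=2^H$ with $Cu\le\eta T\le2Cu$. For large $C_0$, all matrix dimensions, family sizes and parameters $B,R,T$ below are at most $e^u$. Constants in the lemmas do not depend on $C_0$. An event is *likely* if it fails with probability at most $Ce^{-u}$.

Besides Gaussian concentration and Bernstein's inequality, we use two standard facts.

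- An $\alpha$-strongly log-concave law $\nu$ has covariance at most $I/\alpha$ and mean squared distance at most $d/\alpha$ from its mode. It satisfies [19]

$$\tfrac\alpha2W_2^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)\le\tfrac1{2\alpha}\mathbb E_\mu|\nabla\log(\mu/\nu)|^2.\tag{6}$$

- Consider $k$ i.i.d. positive semidefinite $n\times n$ matrices with norm at most $b$ and mean at least $aI$. Their average is at least $aI/2$, except with probability $ne^{-ka/8b}$ (matrix Chernoff [18]).

### A.1 The exact chain

Call a random tuple $(v_i)$ *$\beta$-Gaussian* if it is a $W_2$-limit of tuples $(\xi_i(g))$, where $g$ is a standard Gaussian vector of any finite dimension and each $\xi_i$ is $\beta$-Lipschitz. Gaussian concentration passes to such limits. Call the tuple *$(\beta,R)$-regular* if also $1\le\beta\le R$ and $\mathbb E|v_i|^2\le R^2$ for all $i$.

**Lemma 1.** *Let $P$ be the proximal kernel.*

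*(i) Started at $0$ or from $\pi$, any finite trajectory is $3$-Gaussian, and $\mathbb E|X_j|^2\le16d$.*

*(ii) In stationarity, $\mathbb E|X_j-X_0|^2\le2j\eta d$.*

*(iii) $\mathrm{KL}(\delta_xP^{j+1}\|\pi)\le(1+\eta)^{-2j}\,\mathbb E_\pi|x-X|^2/(2\eta)$.*

*Proof.* The potential $V_y(x)=f(x)+|x-y|^2/2\eta$ is $\alpha$-strongly convex with $\alpha=1+1/\eta$. Run

$$x_{a+1}=x_a-h\nabla V_y(x_a)+\sqrt{2h}\,g_a,\qquad x_0=0.$$

For small $h$, each step contracts by $1-h\alpha$. Changing $y$ and the noise therefore changes the last iterate by at most

$$\rho|\Delta y|+\sqrt{2\eta}\,|\Delta g|,\qquad \rho=(1+\eta)^{-1}.$$

As $h\to0$ and the elapsed time tends to infinity, the $W_2$ distance to the law proportional to $e^{-V_y}$ is $o(1)(1+|y|)$. The same construction represents $\pi$ with Lipschitz constant $\sqrt2$.

One approximating proximal step is thus $\rho$-Lipschitz in its input and $\sqrt{3\eta}$-Lipschitz in its noise. By Cauchy–Schwarz, each state has squared Lipschitz constant at most $2+3\eta/(1-\rho^2)\le6$ in all the noise. In the limit, $P$ contracts $W_2$ by $\rho$. Since $\mathbb E_\pi|X|^2\le4d$, this proves (i).

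In stationarity, $X_0$ and $X_1$ are conditionally i.i.d. given $y$, with covariance at most $\eta I$. Hence $P$ is reversible and $\mathbb E|X_1-X_0|^2\le2\eta d$. The spectral theorem and the inequality $1-t^j\le j(1-t)$ give (ii).

For (iii), convexity of KL and data processing give $\mathrm{KL}(\mu P\|\pi)\le W_2^2(\mu,\pi)/(2\eta)$. Apply this to $\mu=\delta_xP^j$. ∎

By (i), the bound $|X_j|^2\le Cdu$ is likely. Since $\eta\kappa^2\le1$, so is

$$|U_j-X_j|^2\le C\eta du.\tag{7}$$

### A.2 The local step

The following is the rejection scheme of [4], specialized to (2).

**Lemma 2.** *Given $X,U$ satisfying (7), one can sample (2) with total variation error $Ce^{-u}$ using $u^C$ queries.*

*Proof.* Propose $x=U+\sqrt\eta\zeta$, with $\zeta$ standard Gaussian. Independently draw a standard Gaussian $\zeta'$, a uniform index $i$ and a uniform $\theta\in[0,\pi/2]$. Put $\zeta_\theta=\zeta\sin\theta+\zeta'\cos\theta$ and

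$$W=-\tfrac\pi2\sqrt\eta\,\big\langle\nabla F_i(U+\sqrt\eta\zeta_\theta)-\nabla F_i(X),\ \partial_\theta\zeta_\theta\big\rangle.$$

Then $w:=\mathbb E[W\mid\zeta]$ equals $-D(x,X)$ plus a constant. Let $\widetilde W$ be $W$ clipped to $[-1,1]$, and let $\widetilde w=\mathbb E[\widetilde W\mid\zeta]$.

Draw a Poisson(2) number of conditionally independent copies of $\widetilde W$. Accept with probability $\prod_a(1+\widetilde W_a)/2$. Given $\zeta$, the acceptance probability is $e^{\widetilde w-1}\ge e^{-2}$. Termination within $u^C$ queries is therefore likely, and the accepted density is proportional to $e^{\widetilde w}$ times the proposal density.

Given $\theta$, the vectors $\zeta_\theta$ and $\partial_\theta\zeta_\theta$ are independent standard Gaussians. By (7) and the choice of $\eta$,

$$\mathbb Ee^{2u|W|}\le2\,\mathbb E\exp\big(Cu^2\eta\kappa^2(|U-X|^2+\eta|\zeta|^2)\big)\le C.$$

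Jensen's inequality now gives

$$\mathbb E|e^w-e^{\widetilde w}|\le e\,\mathbb E\big[e^{(|W|-1)_+}-1\big]\le e\,\mathbb Ee^{2u(|W|-1)}\le Ce^{-2u}.$$

Normalizing proves the claim, because $\mathbb Ee^{\widetilde w}\ge e^{-1}$. ∎

### A.3 A Gaussian with unknown mean

**Lemma 3.** *Let $B\ge1$ be known, and suppose $|r_i|\le B$ and $\frac1N\sum r_ir_i^\top\preceq BI$. Reading $CBu^2$ of the vectors suffices to sample $\gamma=\mathcal N(\bar r,I)$ with total variation error $Ce^{-u}$.*

*Proof.* **Centering.** Let $n=\lceil CBu\rceil$, and let $z_0$ be the average of $n$ vectors drawn uniformly with replacement. For uniform $J$, the variable $\langle r_i,r_J\rangle$ is bounded by $B^2$ and has second moment at most $B^3$. By Bernstein's inequality, it is likely that $|\langle r_i,z_0-\bar r\rangle|\le B$ for all $i$. Fix such a $z_0$.

**A nearby target.** Choose a smooth $\phi$ that equals the identity on $[-n/4,n/4]$ and satisfies $|\phi|\le n/2$, $0\le\phi'\le1$ and $|\phi''|\le C/n$. Define

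$$\rho_i(z)=n+\phi(\langle r_i,z-z_0\rangle),\qquad \nu(z)\propto\exp\Big(-\frac{|z|^2}2+\frac1N\sum_i\rho_i(z)\Big).$$

The Hessian of $\frac1N\sum\rho_i$ has norm at most $CB/n\le1/2$, so $\nu$ is $\frac12$-strongly log-concave. Under $\gamma$, each $\langle r_i,z-z_0\rangle$ has absolute mean and standard deviation at most $B$. Thus (6) gives

$$\mathrm{KL}(\gamma\|\nu)\le B^2\max_i\gamma\{|\langle r_i,z-z_0\rangle|>n/4\}\le e^{-2u}.$$

**Gibbs sampling.** Given $z$, draw independent counts $s_i\sim\mathrm{Poisson}(\rho_i(z)/N)$, and call their joint law $P_z$. To do this, read a Poisson$(3n/2)$ number of uniformly chosen vectors and retain each with probability $\rho_i(z)/(3n/2)$.

If $z\sim\nu$, the Poisson normalizers cancel the sum in the exponent of $\nu$. The conditional density of $z$ given the counts is therefore proportional to

$$e^{-|z|^2/2}\prod_i\rho_i(z)^{s_i}.$$

It involves only vectors already read. Alternating these two draws defines a kernel $\mathcal K$ that preserves $\nu$.

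**Mixing.** The formula for Poisson relative entropy gives

$$\mathrm{KL}(P_z\|P_{z'})\le\frac1N\sum_i\frac{(\rho_i(z)-\rho_i(z'))^2}{\rho_i(z')}\le\frac{2B}n|z-z'|^2.$$

By data processing, convexity and (6),

$$\mathrm{KL}(\mu\mathcal K\|\nu)\le\frac{2B}nW_2^2(\mu,\nu)\le\frac{8B}n\mathrm{KL}(\mu\|\nu)\le\frac12\mathrm{KL}(\mu\|\nu).$$

Start at $\mathcal N(0,I)$, whose divergence from $\nu$ is at most $B^2$ by (6). After $Cu$ sweeps, the divergence is at most $e^{-2u}$. It is likely that at most $Cnu$ vectors are read. Pinsker's inequality completes the proof. ∎

### A.4 Gram matrices of Lipschitz families

For a $(\beta,R)$-regular family, we use either parameter pair

$$(A,\lambda)=\big(e^{C\sqrt{u\log u}},\ \beta^2+R\big)\qquad\text{or}\qquad(A,\lambda)=(Cu,\ \beta R).\tag{8}$$

They lead to (4) and (5), respectively. In both cases $\lambda\ge\max\{\beta^2,R\}$.

**Lemma 4.** *Let $(v_i)_{i\le n}$ be a $(\beta,R)$-regular family in $\mathbb R^d$. Let $\Xi$ have columns $\sqrt{\omega_i}v_i$, where $\omega_i\ge0$ and $\sum\omega_i\le2$. Put $K=\mathbb E\,\Xi^\top\Xi$.*

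*(i) With probability at least $1-e^{-4u}$, we have $\Xi^\top\Xi\preceq A(K+\lambda I)$.*

*(ii) If $\widehat K$ averages $s=\lceil CAu\rceil$ independent copies of $\Xi^\top\Xi$, then $K+\lambda I\preceq4(\widehat K+\lambda I)$ is likely.*

*Proof of (i).* For the second pair in (8), apply Gaussian concentration to all the norms $|v_i\pm v_j|$. By polarization, every $\langle v_i,v_j\rangle$ is within $Cu\beta R$ of its mean with the required probability. Then $\|\Xi^\top\Xi-K\|_F\le Cu\beta R$.

For the first pair, approximation and mollification let us assume that $\Xi$ is a smooth Lipschitz function of a standard Gaussian vector. Replace it by $\Xi(K+2\beta^2I)^{-1/2}$. The Lipschitz bounds on the original columns then give

$$\mathbb E\,\Xi^\top\Xi\preceq I,\qquad \|\partial_v\Xi\|_F\le|v|,\qquad \sum_l(\partial_l\Xi)(\partial_l\Xi)^\top\preceq I.\tag{9}$$

It suffices to show that $\|\Xi\|^2\le e^{C\sqrt{u\log u}}$ with the stated probability.

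**A matrix martingale.** Realize the Gaussian vector as a Brownian motion at time $1$. Write $\mathbb E_t$ for conditional expectation at time $t$, and put $K_t=\mathbb E_t\,\Xi^\top\Xi$. Then

$$dK_t=\sum_l(E_l+E_l^\top)\,dB^l_t,\qquad E_l=\mathbb E_t[\Xi^\top\partial_l\Xi].$$

Fix $t<1$ and condition on the past. Let $e_a$ be an orthonormal eigenbasis of $K_t$, with eigenvalues $k_a$. The functions $\xi_a=\Xi e_a$ are orthogonal under $\mathbb E_t$, with squared norms $k_a$. Define

$$w_{ab}=\sum_l\big(\mathbb E_t\langle\xi_a,\partial_l\xi_b\rangle\big)^2.$$

We claim that, for every $\theta\ge0$,

$$\sum_bw_{ab}\le k_a,\qquad \sum_{a:\,k_a\le\theta}w_{ab}\le k_b\Big(\frac\theta{1-t}+1\Big).\tag{10}$$

The first bound follows from Jensen's inequality and the last condition in (9).

For the second, take vectors $\gamma_l$ in the span of $\{e_a:k_a\le\theta\}$ with $\sum_l|\gamma_l|^2=1$. Set $h_l=\Xi\gamma_l$ and

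$$\mathcal D=\sum_l\Big(\frac{B_1^l-B_t^l}{1-t}h_l-\partial_lh_l\Big).$$

Gaussian integration by parts gives

$$\sum_l\mathbb E_t\langle h_l,\partial_l\xi_b\rangle=\mathbb E_t\langle\mathcal D,\xi_b\rangle,$$

$$\mathbb E_t|\mathcal D|^2=\frac1{1-t}\sum_l\mathbb E_t|h_l|^2+\sum_{l,l'}\mathbb E_t\langle\partial_{l'}h_l,\partial_lh_{l'}\rangle.$$

The first term on the right is at most $\theta/(1-t)$. The second is invariant under rotations of the Gaussian coordinates. By a singular value decomposition, we may therefore assume that $\gamma_l=\sigma_lq_l$, where the nonzero $q_l$ are orthonormal and $\sum\sigma_l^2=1$. Cauchy–Schwarz then gives

$$\sum_{l,l'}\big\langle\sigma_{l'}(\partial_{l'}\Xi)q_l,\ \sigma_l(\partial_l\Xi)q_{l'}\big\rangle\le\sum_l\sigma_l^2\|\partial_l\Xi\|_F^2\le1.$$

Hence $(\mathbb E_t\langle\mathcal D,\xi_b\rangle)^2\le k_b(\theta/(1-t)+1)$. Maximizing over $(\gamma_l)$ proves (10).

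**Trace moments.** For an integer $p\ge2$, Itô's formula bounds the drift of $\operatorname{tr}K_t^p$ by

$$2p^2\sum_{a,b}\max\{k_a,k_b\}^{p-2}w_{ab}.$$

Put $\alpha=1/(pu)$. Use the first bound in (10) on pairs with $k_a>\alpha k_b$. Use the second, with $\theta=\alpha k_b$, on the remaining pairs. The drift is then at most

$$2p^2\Big(\frac\alpha{1-t}\operatorname{tr}K_t^p+2\alpha^{-p}\operatorname{tr}K_t^{p-1}\Big).$$

By Hölder's inequality, $z(t)=(\mathbb E\operatorname{tr}K_t^p)^{1/p}$ satisfies

$$z'\le\frac{2p\alpha}{1-t}z+4p\alpha^{-p}n^{1/p},\qquad z(0)\le n^{1/p}.$$

At $t_1=1-1/(nd)$, Grönwall's inequality gives $z(t_1)\le Cp(pu)^pn^{1/p}$. Take $p=\lceil\sqrt{u/\log u}\rceil$. Markov's inequality gives $\|K_{t_1}\|\le e^{C\sqrt{u\log u}}$, except with probability $e^{-5u}$.

Finally, $\|\mathbb E_{t_1}\Xi\|^2\le\|K_{t_1}\|$. The entrywise Poincaré inequality gives $\mathbb E_{t_1}\|\Xi-\mathbb E_{t_1}\Xi\|_F^2\le1$. By (9) and concentration, this Frobenius norm is at most $C\sqrt u$, except with probability $e^{-5u}$. This proves (i).

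*Proof of (ii).* Return to the original $\Xi$, and put

$$S=(K+\lambda I)^{-1/2}(\Xi^\top\Xi+\lambda I)(K+\lambda I)^{-1/2}.$$

Then $\mathbb ES=I$, and $\|S\|\le A+1$ on the event $\mathcal E$ of (i). Concentration of $\|\Xi(K+\lambda I)^{-1/2}\|_F$ gives $(\mathbb E\|S\|^2)^{1/2}\le Cn$. Therefore

$$\mathbb E[S\mathbf 1_{\mathcal E}]\succeq(1-Cne^{-2u})I\succeq I/2.$$

Apply matrix Chernoff to $s$ copies of $S\mathbf 1_{\mathcal E}$. ∎

### A.5 Learning a design

**Lemma 5.** *From $s=\lceil CAu\rceil$ independent copies of a $(\beta,R)$-regular family $(v_i)_{i\le N}$, one can compute a design with the following property. On a likely event for the design and a fresh independent copy, one can sample $\mathcal N(\bar v,I)$ with total variation error $Ce^{-u}$ by reading at most $A\lambda u^C$ members of the fresh copy.*

*Proof.* Choose $k=\lceil CRu^2\rceil$ independent uniform indices $J_1,\dots,J_k$. Let $\Xi$ have columns $v_i/\sqrt N$, and let $\Xi_J$ have columns $v_{J_a}/\sqrt k$.

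Stack the $s$ training copies of $v_i$ and divide by $\sqrt s$, obtaining $\widehat v_i\in\mathbb R^{sd}$. Define $\widehat\Xi$ and $\widehat\Xi_J$ from these vectors in the same way. It is likely that all $|v_i|^2$ and $|\widehat v_i|^2$ are at most $CR^2u$.

The design consists of $J$ and the ridge regression matrix

$$W=\widehat\Xi_J^\top S^{-1}\widehat\Xi,\qquad S=\widehat\Xi_J\widehat\Xi_J^\top+\lambda I.$$

Condition on the training copies, and normalize the matrices $\widehat v_{J_a}\widehat v_{J_a}^\top+\lambda I$ to have mean $I$. Their norms are then at most $1+CR^2u/\lambda\le CRu$. By matrix Chernoff, $\widehat\Xi\widehat\Xi^\top\preceq2S$ is likely. On this event, every $a\in\mathbb R^N$ satisfies

$$|(\widehat\Xi-\widehat\Xi_JW)a|^2+\lambda|Wa|^2=\lambda a^\top\widehat\Xi^\top S^{-1}\widehat\Xi a\le\min\{2\lambda|a|^2,|\widehat\Xi a|^2\}.$$

Also $|\widehat\Xi_JWa|\le|\widehat\Xi a|$.

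Now condition on $J$ instead, and apply both parts of Lemma 4 to $[\Xi,\Xi_J]$. Testing the resulting matrix inequality on $(a,-Wa)$ and $(0,Wa)$ gives

$$|(\Xi-\Xi_JW)a|^2\le12A\lambda|a|^2,\qquad |\Xi_JWa|^2\le8A|\widehat\Xi a|^2.$$

Thus the residuals $r_i=v_i-\sqrt N\,\Xi_JWe_i$ satisfy

$$\frac1N\sum_ir_ir_i^\top\preceq12A\lambda I,\qquad |r_i|^2\le CAR^2u.$$

Read the $k$ selected vectors. This determines $\bar v-\bar r$, and each residual then costs one further read. Apply Lemma 3 with $B=CA\lambda u$, and add $\bar v-\bar r$ to its output. ∎

### A.6 Proof of Theorem 1

**An ideal epoch.** Suppose that both subroutines are exact. Then $\mu_k=\bar v^{(k)}+\zeta_k$, with independent standard Gaussians $\zeta_k$. By (3), Algorithm 1 performs (1) with

$$Z_j=Z'_j-\sqrt\eta\sum_{k:\,j\in I_k}\zeta_k/c_k.$$

These vectors are jointly Gaussian with covariance $(I_T-\Gamma+\Gamma)\otimes I_d=I$. They are independent of $X_0$ and of the randomness used for (2). An ideal epoch is therefore exactly a proximal trajectory, whose law does not depend on the designs.

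**Cost of an epoch.** Start from $\pi$, and write $\tau=\eta w_k\le Cu$. By Lemma 1, the family $(v_i^{(k)})$ is regular with

$$\beta^2=Cu(1+\kappa^2\tau),\qquad R=\beta+C\kappa\tau\sqrt{ud}.$$

This includes $k=0$, because $\eta T\ge1$. By stationarity, the law of the family depends only on its width.

The two choices in (8) give, respectively,

$$\lambda\le u^C\big(1+\tau(\kappa^2+\kappa\sqrt d)\big),\qquad \lambda\le u^C(1+\tau\kappa^2\sqrt d).$$

There are at most $T/w$ indices of width $w$. Summing over widths and including the local steps, an epoch costs at most $\Lambda(\kappa^2+\kappa\sqrt d)$ with the first choice, and $\ell^C\kappa^2\sqrt d$ with the second.

**Setup.** Call a draw from the one-sample algorithm a *seed*. Compute $\nabla f(0)$, and learn the design of width $T$ from $s$ seeds.

Next treat $w=1,2,4,\dots,T/2$ in order. For each $w$, run the first $w$ steps of an epoch from each of $s$ fresh seeds. These steps use only designs already learned. Evaluating all components at $X_0$ and $X_w$ supplies the training copies for width $w$.

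There are at most $(H+1)s$ pilot runs. Each costs at most $Q_1+2N$ plus one epoch. Finally, run $M$ consecutive epochs from a further seed and output their endpoints. Stop any subroutine that exceeds its stated budget and let it return an arbitrary vector. This gives (4) and (5) on every execution.

**Accuracy.** Compare the algorithm with the ideal process, in which seeds and subroutines are exact. In that process, each trajectory is independent of the designs it uses. The input conditions of Lemmas 2 and 5 are therefore likely at every call.

Couple the two processes call by call until they first differ. Each call or seed contributes at most $Ce^{-u}$ to the probability of a difference. By Lemma 1(iii) and Pinsker's inequality, the ideal endpoints are within $Me^{-u}$ of $\pi^{\otimes M}$. The total error is at most

$$M\kappa^2d\,e^{C\sqrt{u\log u}-u},$$

which is at most $\delta$ for large $C_0$.

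**Producing a seed.** Run (1)–(2) for $T$ steps from $0$. Implement (1) by Lemma 3 with

$$r_i=\sqrt\eta\big(\nabla F_i(X_j)-\nabla F_i(0)\big),\qquad B=1+C\eta\kappa^2du.$$

If the output is $z$, set $U_j=X_j-\eta\nabla f(0)-\sqrt\eta z$. The bound $|r_i|^2\le B$ for all $i$ is likely along the exact chain, and it implies both hypotheses of Lemma 3. The cost is at most $N+u^CTB\le N+\ell^C\kappa^2d$. The same coupling, with $u$ enlarged by a constant factor, gives error at most $e^{-C_0\ell}$. ∎

### A.7 Proof of Proposition 1

Starting from $x_0=0$, use a fresh uniform index $i$ at each step and set

$$x_{k+1}=x_k-h\big(\nabla f(0)+\nabla F_i(x_k)-\nabla F_i(0)\big)+\sqrt{2h}\,Z_k.$$

Couple this chain synchronously with stationary overdamped Langevin diffusion $X_t$. Put $e_k^2=\mathbb E|x_k-X_{kh}|^2$.

The gradient estimate is conditionally unbiased, with mean squared error at most $\kappa^2(2e_k^2+8d)$. Reversibility gives $\mathbb E|X_t-X_0|^2\le2td$, as in Lemma 1(ii). For $h\le c/\kappa^2$, it follows that

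$$e_{k+1}\le\big((1-h)^2e_k^2+h^2\kappa^2(2e_k^2+8d)\big)^{1/2}+\kappa h\sqrt{2hd}.$$

Young's inequality gives $e_{k+1}^2\le(1-h)e_k^2+C\kappa^2h^2d$. Take $h=c\varepsilon^2/\kappa^2$. Since $e_0^2\le4d$, we obtain $e_k^2\le\varepsilon^2d/2$ after $Ch^{-1}\log(2/\varepsilon)$ steps. Perform $M$ independent runs, sharing $\nabla f(0)$. ∎

## B Proof of the lower bound

Auxiliary symbols in this appendix are independent of those in Appendix A. Rescale to $m=1/2$ and $L=\kappa/2$. Write $\cos(x,z)$ for the cosine of the angle between two vectors, with value $0$ if either vanishes. Set

$$\tau=C_1\sqrt\ell,\qquad \beta^2=Ce^{-\tau^2/8},$$

where $C_1$ is a sufficiently large absolute constant.

### B.1 Localized features

**Lemma 6.** *There are an integer $J$, a smooth map $\Phi:\mathbb R^d\to\mathbb R^J$, and sets $A(x)\subseteq[J]$ with the following properties.*

*(a) $|\Phi|\le1$, with equality for $\sqrt d/2\le|x|\le2\sqrt d$. Also, $\Phi=0$ unless $\sqrt d/4\le|x|\le4\sqrt d$.*

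*(b) For $j\le3$, the $j$-th derivative has multilinear operator norm at most $C\tau^6d^{-j/2}$.*

*(c) Coordinates of $\Phi$ outside $A(x)$ vanish in a neighborhood of $x$.*

*(d) If $\cos(x,z)\le1/2$, then $\sum_{j\in A(z)}\Phi_j(x)^2\le\beta^2$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\psi(t)=e^{\tau t-\tau^2}\chi(t-3\tau/2).$$

For a unit vector $\theta$, the weight $e^{2\tau\langle a,\theta\rangle-2\tau^2}$ changes the law of $a$ from $\mathcal N(0,I)$ to $\mathcal N(2\tau\theta,I)$. This gives three estimates.

First, $\mathbb E\psi(\langle a,\theta\rangle)^2\in[0.9,1]$.

Second, for a unit vector $\theta'$ with $\langle\theta,\theta'\rangle\le1/2$,

$$\mathbb E\Big[\psi(\langle a,\theta\rangle)^2\exp\big(\tfrac\tau2(\langle a,\theta'\rangle-\tfrac32\tau)\big)\Big]\le e^{-\tau^2/8}.$$

Third, take a derivative of order at most three of $y\mapsto\psi(\langle a,y/|y|\rangle)$, along unit directions, on $1/4\le|y|\le4$. It is a sum of boundedly many terms

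$$\psi^{(k)}(\langle a,y/|y|\rangle)\prod_{l\le k}\langle a,b_l\rangle,\qquad k\le3,\quad|b_l|\le C.$$

Since $|\psi^{(k)}(t)|\le C\tau^ke^{\tau t-\tau^2}$, its second moment is at most $C\tau^{12}$.

All these integrands are continuous in parameters ranging over compact sets, and have integrable envelopes. The uniform law of large numbers supplies $a_1,\dots,a_J$ whose empirical averages satisfy all three estimates within a factor of two.

Normalize the vector $(\psi(\langle a_j,x/|x|\rangle))_{j\le J}$ to unit length, and multiply it by a fixed smooth cutoff in $|x|/\sqrt d$. This defines $\Phi$. The first and third estimates, with the chain rule, give (a) and (b). Set $A(x)=\{j:\langle a_j,x/|x|\rangle\ge3\tau/2\}$ and $A(0)=\varnothing$. Then (c) holds by the support of $\psi$, and (d) follows from the second estimate. ∎

### B.2 The random instance

Let $P=C\tau^6$ with $C$ large, and define

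$$r=1+2\varepsilon\sqrt d,\qquad s_0=100Pr,\qquad n=\min\Big\{N,\Big\lfloor\frac{\kappa^2d}{(8Ps_0)^2}\Big\rfloor\Big\},$$

$$\sigma=\frac{\min\{\kappa,\sqrt n\}\sqrt d}{8P},\qquad s=\frac\sigma{\sqrt n}.$$

The assumptions on $d$ and $\varepsilon$ ensure that $s_0\le\sqrt d/(8P)$. Consequently $n\ge1$, and

$$100Pr\le s\le\frac{\sqrt d}{8P},\qquad n\ge\ell^{-C}\min\{N,\kappa^2d,\kappa^2/\varepsilon^2\}.\tag{11}$$

Take independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^J$. Define the fields $G_i=\langle g_i,\Phi\rangle$ and $G=n^{-1/2}\sum_iG_i$.

With $q=\lfloor N/n\rfloor$, include $q$ copies of each component

$$\frac{|x|^2}2-\frac N{nq}\,\sigma G_i(x).$$

Let the remaining components be $|x|^2/2$. Then $f(x)=|x|^2/2-sG(x)$.

**Lemma 7.** *With probability at least $0.99$,*

$$\sup_x\|\nabla^2G_i\|\le\frac P{\sqrt d}\ \ \text{for all }i,\qquad \sup_x\|\nabla^2G\|\le\frac P{\sqrt d},\qquad\operatorname{Lip}G\le P,$$

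*and every $S\subseteq[n]$ satisfies*

$$\operatorname{Lip}\Big(\sum_{i\in S}G_i\Big)\le P\sqrt{|S|}+P|S|\sqrt{\ell/d}.\tag{12}$$

*Proof.* Each field $G_S=|S|^{-1/2}\sum_{i\in S}G_i$ has the law of $G_1$. For $j=1,2$, consider the Gaussian process

$$(y,v)\mapsto d^{j/2}(\partial_v^jG_S)(\sqrt d\,y),\qquad |y|\le4,\quad|v|\le1.$$

By Lemma 6(b), its standard deviations are at most $C\tau^6$, and its canonical metric is at most $C\tau^6$ times Euclidean distance. The Sudakov–Fernique inequality and Gaussian concentration bound its absolute supremum by $C\tau^6(\sqrt d+\sqrt h)$, except with probability $2e^{-h}$.

Take $h=d$ for the singletons and for $[n]$. For (12), take $h=C|S|\ell$ and sum over all nonempty subsets. ∎

On this event, $\nabla^2f\succeq I/2$ and $x^*=0$. Each component Hessian differs from $I$ by at most $\kappa/4$ in norm. The instance therefore satisfies Assumptions 1–3, and its components are convex when $\kappa=4$.

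### B.3 Properties of true samples

**Lemma 8.** *Draw the instance, and then independent $X_1,\dots,X_M\sim\pi$. With probability at least $0.95$, for all $i$, all $k$ and all $k'\ne k$,*

$$0.9\sqrt d\le|X_k|\le1.1\sqrt d,\qquad\cos(X_k,X_{k'})\le1/16,$$

$$G(X_k)\ge s-C\sqrt\ell,\qquad G_i(X_k)\le\sigma/n+C\sqrt\ell.$$

*Proof.* The density of $\pi$ relative to $\mathcal N(0,I)$ is $e^{sG-s^2/2}/Z$, where $Z$ is its normalizer. Lemma 6(a) gives $\mathbb EZ\ge1-e^{-cd}$.

By (c) and (d), $|\langle\Phi(x),\Phi(x')\rangle|\le\beta$ whenever $\cos(x,x')\le1/2$. Independent standard Gaussians satisfy $\mathbb P(\cos(x,x')>a)\le e^{-da^2/2}$. Hence

$$\mathbb EZ^2\le\mathbb Ee^{s^2\langle\Phi(x),\Phi(x')\rangle}\le e^{s^2\beta}+e^{s^2-d/8}.$$

By (11) and Chebyshev's inequality, $Z\ge1/2$ with probability at least $0.99$.

Restricted to this event, the joint law of $(g,X_k)$ is at most twice the following planted law. Draw $x\sim\mathcal N(0,I)$, and then draw independently

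$$g_i\sim\mathcal N(s\Phi(x)/\sqrt n,\ I).$$

In the planted law, the norm condition fails with probability at most $2e^{-cd}$. Given an $x$ satisfying it, $G(x)\sim\mathcal N(s,1)$ and $G_i(x)\sim\mathcal N(\sigma/n,1)$. A union bound proves all the single-sample claims.

On $\{Z\ge1/2\}$, each pair violates the angle condition with probability at most $4e^{s^2-d/512}$. A union bound over pairs completes the proof. ∎

### B.4 Proof of Theorem 2

Consider an $\varepsilon$-accurate algorithm with $Q$ queries. We may assume $Q\le MN$. Round each output to a nearest point of a fixed $1$-net $\mathcal Y$ of the ball of radius $2\sqrt d$, with $|\mathcal Y|\le e^{Cd\ell}$.

**Revealed coefficients.** When a copy of field $i$ is queried at $z$, reveal all coefficients $g_{ij}$ with $j\in A(z)$. By Lemma 6(c), they determine the answer of the local oracle. Let $G_i^{\rm rev}$ be the part of $G_i$ formed by the coefficients revealed during the run.

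For $y\in\mathcal Y$, let $S(y)$ be the set of fields queried at some $z$ with $\cos(y,z)>1/2$. If $i\notin S(y)$, the sum of $\Phi_j(y)^2$ over its revealed coefficients is at most $Q\beta^2$. Over all fields, that sum is at most $|S(y)|+Q\beta^2\le|S(y)|+1$.

Reveal the coefficients one at a time, skipping repetitions. Each is a fresh standard Gaussian given the past. Consequently, if $W$ is a sum of revealed coefficients with fixed weights and $V$ is the sum of the corresponding squared weights, then $\mathbb Ee^{aW-a^2V/2}=1$ for every $a$. This gives

$$\mathbb P\big(|W|\ge\sqrt{2vh},\ V\le v\big)\le2e^{-h}.$$

Take $h=Cd\ell$. Use a union bound over $y\in\mathcal Y$, over the fields, and over $v\in\{Q\beta^2,1,\dots,n+1\}$. With probability at least $0.99$, every $y\in\mathcal Y$ satisfies

$$\sum_iG_i^{\rm rev}(y)\le C\sqrt{(1+|S(y)|)d\ell},\qquad \sum_{i\notin S(y)}|G_i^{\rm rev}(y)|\le Cn\beta\sqrt{Qd\ell}\le1.\tag{13}$$

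Given the transcript and the algorithm's randomness, the outputs are fixed and the unrevealed coefficients are independent standard Gaussians. Thus, with probability at least $0.99$, the unrevealed parts of

$$\sum_iG_i(Y_k)\qquad\text{and}\qquad\sum_{i\notin S(Y_k)}G_i(Y_k)$$

are at most $C\sqrt{n\ell}\le\sigma/100$ in absolute value for every $k$.

**An accurate output requires many nearby queries.** On each admissible instance, couple the outputs to true samples. With positive probability, the coupling succeeds, the two preceding events hold, and the conclusions of Lemmas 7 and 8 hold. Fix such an outcome.

At least $M/2$ indices satisfy $|Y_k-X_k|\le r$ after rounding. Call these indices good. For a good $k$, put $S=S(Y_k)$ and $t=|S|$. Lemmas 7 and 8 give

$$\sum_iG_i(Y_k)\ge\sqrt n\,(s-C\sqrt\ell-Pr)\ge0.98\,\sigma.$$

Together with (13) and the bounds on the unrevealed parts, this implies

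$$\sigma/2\le C\sqrt{(1+t)d\ell},\qquad\sigma/2\le\sum_{i\in S}G_i(Y_k).\tag{14}$$

On the other hand, Lemma 8 and (12) give

$$\sum_{i\in S}G_i(Y_k)\le t(\sigma/n+C\sqrt\ell)+rP\sqrt t+rPt\sqrt{\ell/d}.$$

By (11), $rP\sqrt t\le\sigma/100$ and $rP\le\sqrt d$. The second inequality in (14) therefore forces $t\ge c\min\{n,\sigma/\sqrt\ell\}$. In particular $t\ge1$, and the first inequality then forces $t\ge c\sigma^2/(d\ell)$.

If $n\le\kappa^2$, the latter bound gives $t\ge\ell^{-C}n$. If $n>\kappa^2$, the two bounds give

$$t\ge\ell^{-C}\max\big\{\kappa^2,\min\{n,\kappa\sqrt d\}\big\}.$$

In either case, (11) and $\kappa^2+\kappa\sqrt d\le2\kappa^2d$ yield

$$|S(Y_k)|\ge\ell^{-C}\min\{N,n_\varepsilon\}.\tag{15}$$

**A query serves few outputs.** Since $r\le\sqrt d/100$, distinct good outputs have cosine at most $1/8$. Suppose a query has cosine greater than $1/2$ with $b$ of them. Summing their unit directions gives

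$$b/2<\sqrt{b+b^2/8},$$

so $b<8$. Hence $8Q\ge\sum_{k\text{ good}}|S(Y_k)|$. Inequality (15) proves the bound proportional to $M$.

**The cost of reading the data.** Start with all components equal to $|x|^2/2$. Subtract $N\langle a,x\rangle$ from one uniformly chosen component, where $a$ is uniform on the sphere of radius $\sqrt d$. The target is $\mathcal N(a,I)$.

For $\varepsilon$-accurate outputs, Gaussian concentration shows that their average satisfies

$$\langle\bar Y,a\rangle\ge d/2,\qquad|\bar Y|\le4\sqrt d$$

with probability at least $0.49$. If $Q\le N/10$, then with probability at least $0.9$ the run coincides with the run on the unmodified instance. That run is independent of $a$, so it satisfies both inequalities with probability at most $e^{-d/128}$. This is a contradiction. ∎

### B.5 Proof of Corollary 1

The lower bounds follow from Theorem 2. For (a), note that $N\ge\kappa^2d$ implies $N\ge n_\varepsilon/2$.

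For the upper bound in (a), use Proposition 1 when $\kappa^2/\varepsilon^2\le\kappa^2+\kappa\sqrt d$. In that case $\log(2/\varepsilon)\le C\ell$. Otherwise use Theorem 1. Under either hypothesis of (a), its setup term $\kappa^2d$ is at most $N+Mn_\varepsilon$.

For (b), we use [6, Theorem 1]. For every $\nu'>0$ and $\delta'<1/4$, it draws a sample with total variation error $\delta'$ using at most

$$C_{\nu'}\,\kappa\big(d+\kappa+1/\delta'+|\nabla f(0)|^2/L\big)^{\nu'}$$

full gradients. Here $|\nabla f(0)|^2/L\le\kappa d$.

If $N$ attains the minimum in (b), run this sampler $M$ times with $\delta'=1/(8M)$. If $\sqrt d$ attains it, use this sampler to produce the seeds in Theorem 1. If $\varepsilon^{-2}$ attains it, use Proposition 1. Choosing $\nu'$ sufficiently small in terms of $\nu$ proves the claim. ∎
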